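# SELF-OPTIMIZING ADAPTIVE CONTROL OF MARKOV MODELS AND AN INTEGRAL TEST FOR STABILIZABLE DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duncan, Pasik-Duncan, and Stettner constructed adaptive controls whose pathwise ergodic cost is within $6\varepsilon$ of optimal for a Markov chain, a diffusion, and a partially observed Markov chain. Here $6\varepsilon$ is replaced by $0$ under their assumptions. For diffusions with bounded coefficients, their assumption that every feedback is stable is then replaced by a sharp stabilizability condition. Suppose that $N(r)$ feedbacks suffice to give a Lyapunov function $V$, for each parameter, a drift at most $-\kappa V^{-\theta}$ up to the level $V=r$, where $0\le\theta<1$. If $\int^\infty dr/(r^\theta N(r))$ diverges and a mild growth condition holds, then a single control does almost surely as well as every feedback whose invariant law has a finite moment of order $\theta$. Without the growth condition this remains true for the lower limit of the average cost. If the integral converges, there is a model with the same $\theta$ and $N$ in which every control lets the state escape with positive probability for almost every parameter.

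**Key words.** adaptive control, ergodic control, controlled diffusions, adaptive stabilization, integral test

**AMS subject classifications.** 93E35, 93C40, 93E15, 60J60

## 1. Introduction

An adaptive control for an ergodic cost has to find a good feedback for an unknown system, and it has to keep the state from escaping during the search. Duncan, Pasik-Duncan, and Stettner [8] treated the first task for three Markov models. For each $\varepsilon>0$, their Theorem 1 gives a randomized control whose pathwise cost exceeds the optimal cost by at most $6\varepsilon$. The second task does not arise in [8], because two of the models have a compact state space and the third is positive recurrent under every feedback.

In this paper the conclusion of that theorem is strengthened to exact self-optimality for all three models. The main contribution is to determine how far the recurrence assumption can be weakened for a diffusion with bounded coefficients. It is assumed that each parameter has its own stabilizing feedback, with a restoring drift of order $r^{-\theta}$ at the level $r$. Other feedbacks may make the process transient. If $N(r)$ feedbacks serve all of the parameters up to the level $r$, then the deciding quantity is
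$$\int^\infty \frac{dr}{r^{\theta}N(r)} .$$
Divergence, together with the growth condition (G) below, gives self-optimality relative to the stable feedbacks with a finite moment of order $\theta$. Divergence alone gives it for the lower limit of the average cost (Theorem 1). Under convergence even almost self-optimality can be impossible (Theorem 2). For a drift that is uniformly Lipschitz in a bounded $d$-dimensional parameter, the test becomes $\theta(d+1)\le1$ (Corollary 1). The test is sharp for the class of models with given $\theta$ and $N$. It does not classify individual models.

Exact self-optimality without identifiability was obtained in [13] for finite chains and in [4] for diffusions, and self-tuning on a countable state space is studied in [5]. Among recent results for unbounded state spaces, [1] assumes that the optimal policy of each parameter stabilizes every other parameter, [20] uses a known stabilizing policy, and [3] obtains near optimality for diffusions by Q-learning. Optimal tracking for invertible, minimum phase discrete time systems is proved in [14]. Stabilization by switching through a list of controllers goes back to [9, 17], and [15] gives regret bounds for a fixed finite list that contains an exponentially stabilizing controller. Here there may be no countable list that contains a stabilizing feedback for every parameter (section 5). The thresholds for adaptive stabilization in [10, 16] come from superlinear growth in discrete time, whereas the present one occurs with bounded coefficients. No earlier criterion of this kind seems to be known.

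Several ingredients are borrowed. The control is a form of the cost watching suggested in [8, section 5]. Its selection rule adapts the bidding mechanism of [18] and is related to [6]. The Lyapunov functions are the usual ones for subgeometric ergodicity [7]. The negative result averages an information over the location of the good control, as in bandit lower bounds [2]. The new ingredient is the recovery rule of section 3.

The models and the assumptions are the following. In each of them $U$ is a compact metric space, $\alpha^0\in\mathcal A$ is the unknown parameter, and the cost $c$ is nonnegative, bounded, and Borel.

**Model I: A completely observed chain.** The process $(X_i)$ has the transition operator
$$P^{v,\alpha}(x,dy)=p(x,y,v,\alpha)\varphi(dy)\tag{1}$$
with $\alpha=\alpha^0$. The state space $E$ and $\mathcal A$ are compact metric spaces, $\varphi$ is a probability measure, and $p$ is continuous and positive. Let
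$$I^1=\limsup_{t\to\infty}\frac1t\sum_{i<t}c(X_i,v_i),\qquad \lambda_1(\alpha)=\inf_{(v_i)}\limsup_{t\to\infty}\frac1tE^\alpha\sum_{i<t}c(X_i,v_i),\tag{2}$$
where the infimum is over all nonanticipative controls.

**Model II: A diffusion.** The process $X(t)\in\mathbb R^n$ is the weak solution, obtained by Girsanov's theorem, of
$$dX(t)=\big(f(X(t))+h(X(t),\alpha^0,v(t))\big)dt+\sigma(X(t))dW(t),\qquad X(0)=x.\tag{3}$$
The functions $f,\sigma$ are Lipschitz, $\sigma\sigma^*$ is uniformly positive definite, $h$ is bounded and Borel, and $\mathcal A$ is a separable metric space. For each $x$, the function $h(x,\cdot,v)$ is continuous uniformly in $v$. This covers both continuity assumptions of [8]. A control is a progressively measurable function of the path and, possibly, of an independent random variable.

Let $\mathcal U$ be the set of Borel feedbacks $u:\mathbb R^n\to U$. Let $L^{\alpha,u}$ be the corresponding generator and $\pi_u^\alpha$ the invariant probability measure, if there is one. For $\theta\in[0,1)$ let
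$$\begin{aligned}I^2&=\limsup_{t\to\infty}\frac1t\int_0^tc(X(s),v(s))ds,\\ \lambda_2(\alpha)&=\inf\Big\{\int c(x,u(x))\pi_u^\alpha(dx):\ \pi_u^\alpha\text{ exists and }\int|x|^\theta\pi^\alpha_u(dx)<\infty\Big\}.\end{aligned}\tag{4}$$
For $\theta=0$ all stable feedbacks are admitted. Two alternative assumptions are used. The first is implied by (6) and (7) of [8].

**(B)** There are concentric spheres $\Gamma_1$ inside $\Gamma_2$ such that $\Gamma_1$ is hit almost surely for every $x,u,\alpha$. The first time $\tau$ that $\Gamma_1$ is hit after $\Gamma_2$ satisfies $\sup_{u\in\mathcal U}\sup_{x\in\Gamma_1}E_x^{\alpha,u}\tau^2<\infty$ for each $\alpha$.

Under (B) take $\theta=0$. Every $\pi_u^\alpha$ exists [8, (27)], and by (10) below $\lambda_2$ is the optimal cost of [8].

For the second assumption, call $V\in C^2(\mathbb R^n)$ a *gauge* if $V\ge0$, $V(x)\to\infty$ as $|x|\to\infty$, $\nabla^2V$ is bounded, and $|\sigma^*\nabla V|\le1$.

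**(S)** The functions $f,\sigma$ are bounded. There are a gauge $V$, constants $\theta\in[0,1)$, $\kappa>0$, $r_0\ge1$, and a nondecreasing $N:[1,\infty)\to[1,\infty)$ with the following property. For each $r>r_0$ there is a set $\mathcal G(r)\subset\mathcal U$ with at most $N(r)$ elements such that, for each $\alpha\in\mathcal A$, some $g\in\mathcal G(r)$ satisfies
$$L^{\alpha,g}V\le-\kappa V^{-\theta}\quad\text{on }\{r_0\le V\le r\}.\tag{5}$$

Define
$$G(r)=\int_1^r\frac{ds}{s^\theta N(s)}.\tag{6}$$

**(G)** $N$ grows at most polynomially, and $G(r)\ge2G\big((\log r)^{2/(1-\theta)}\big)$ for all large $r$.

Condition (G) implies $G(\infty)=\infty$. The two are equivalent if, for example, $N(r)$ is asymptotic to a multiple of $r^{a_1}(\log r)^{a_2}(\log\log r)^{a_3}$.

**Model III: A partially observed chain.** The chain (1) is observed through variables $Y_i$. Given $X_i$ and the past, $Y_i$ has the law $R(X_i,\cdot)$, where $R$ is a known stochastic kernel on $E$. Controls depend on the observations only, and $I^3,\lambda_3$ are defined as in (2). The following is assumed.

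**(O)** For probability measures $\nu_1,\nu_2$ and all $v,\alpha,\beta$, the equality $\nu_1P^{v,\alpha}R=\nu_2P^{v,\beta}R$ implies $\nu_1P^{v,\alpha}=\nu_2P^{v,\beta}$.

For the observation kernel of [8], this follows from the assumption (A5) made there. The completely observed set of [8] and its assumptions (A1) and (A2) are not needed. The costs $\lambda_1,\lambda_3$ are at most those of [8], where the infima are over smaller classes.

Throughout, $C$ denotes a finite constant that may change from line to line.

## 2. A countable family of almost optimal plans

The adaptive controls operate in blocks, each of which begins with a *trial*. A *plan* specifies the integer length $T\ge1$ of the trial, the control used in it, and an observable random variable $Z$, called the *charge*, that stands in for the cost of the block.

**Models I and III.** Model I is treated as the case $R(x,\cdot)=\delta_x$ of Model III. Let $\lambda$ denote $\lambda_1$ or $\lambda_3$.

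PROPOSITION 1. *For Model I, and for Model III with (O), there is a countable family of plans, each with a bounded charge, such that the following hold for every $\alpha$.*

(i) *For each plan and each initial state, the expected cost of the trial is at most $E^\alpha Z$.*

(ii) *For each $q>\lambda(\alpha)$ there is a plan such that $E^\alpha Z\le qT$ for every initial state.*

*Proof.* Let $p_-$ and $p_+$ be the minimum and maximum of $p$, and fix $v^*\in U$. After $b$ steps of the constant control $v^*$, the law of the state is within $\gamma^b$ of the invariant law $\pi^\alpha$ in total variation, where $\gamma=1-p_-$. It follows that $\pi^\alpha$ is continuous in $\alpha$ in total variation.

A *rule* $w$ of length $m$ sets $v_i=w_i(Y_1,\dots,Y_i)$ for $1\le i\le m$. When $X_1$ has the law $\pi^\alpha$, let $O_w(\alpha)$ be the law of $(Y_1,\dots,Y_m)$ and let $C_w(\alpha)$ be the expected cost per step. The function $C_w$ is continuous, and $O_w$ is continuous in total variation.

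First it is shown that long rules are almost optimal, by a concavity argument of the type used in [11]. Let $J_m(\nu)$ be the infimum of the expected cost of $m$ steps when $X_1$ has the law $\nu$, and let $J_m^*=\inf_\nu J_m(\nu)$. The function $J_m$ is concave. The conditional law of $X_2$ given $Y_1$ dominates $p_-\varphi\ge\vartheta\pi^\alpha$, where $\vartheta=p_-/p_+$. Therefore
$$\vartheta J_m(\pi^\alpha)+(1-\vartheta)J_m^*\le J^*_{m+1}\le J_m^*+\|c\|.\tag{7}$$
Every control has expected cost at least $J_m^*$ over the times $1,\dots,m$. Hence (7) gives
$$\limsup_{m\to\infty}\ \inf_wC_w(\alpha)\le\lambda(\alpha).$$
Since $C(\mathcal A)$ is separable, for each $m$ there is a countable set of rules that gives the same infimum for all $\alpha$. Only these rules are retained.

Next suppose that $O_w(\alpha)=O_w(\beta)$. The conditional laws of $X_i$ given $Y_1,\dots,Y_{i-1}$ under the two parameters have the forms $\nu_1P^{v,\alpha}$ and $\nu_2P^{v,\beta}$ with the same $v$. Their images under $R$ agree almost surely, so by (O) they agree. Thus $(Y_1,\dots,Y_i,X_i)$ has the same law under both parameters, and $C_w(\alpha)=C_w(\beta)$.

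By the Stone–Weierstrass theorem, $C_w$ is therefore a uniform limit of polynomials in the functions $\alpha\mapsto O_w(\alpha)(B)$, with $B$ Borel. So there are an integer $l$ and a bounded Borel function $\Psi$ such that
$$\Big|\int\Psi\,dO_w(\alpha)^{\otimes l}-C_w(\alpha)\Big|\le\frac1m\qquad\text{for all }\alpha.$$

The plan for $w$ has two parts. In the first, $w$ is run $l$ times, each run being preceded by $b$ steps of $v^*$, where $2l\|\Psi\|\gamma^b\le1/m$. The function $\Psi$ is evaluated on these runs, so $|E^\alpha\Psi-C_w(\alpha)|\le2/m$. In the second part, $w$ is run repeatedly, each run being preceded by $\lceil\sqrt m\rceil$ steps of $v^*$. This continues until the first part is at most the fraction $1/m$ of the total length $T$.

The expected cost of the trial is at most $T(C_w(\alpha)+\eta_m)$, where $\eta_m=\|c\|(\gamma^{\sqrt m}+(\sqrt m+2)/m)$. Let $Z=T(\Psi+\eta_m+2/m)$. Then (i) holds, and (ii) follows from $E^\alpha Z\le T(C_w(\alpha)+\eta_m+4/m)$. □

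**Model II.** The next result uses neither (B) nor (5).

PROPOSITION 2. *There is a countable set $\mathcal U_0\subset\mathcal U$ with the following property. Let $\alpha\in\mathcal A$, $q>\lambda_2(\alpha)$, and $M\ge0$, where $M=0$ unless $f$ and $\sigma$ are bounded. Let $K$ be compact. For each sufficiently large $T$ there is a $u\in\mathcal U_0$ such that*
$$\sup_{x\in K}E_x^{\alpha,u}\Big[\int_0^Tc(X(s),u(X(s)))ds+M(1+|X(T)|)^{1+\theta}\Big]\le qT.\tag{8}$$

*Proof.* Write $c_u(x)=c(x,u(x))$ and $h^\alpha_u(x)=h(x,\alpha,u(x))$. Let $(\alpha_l)$ be dense in $\mathcal A$. The map $u\mapsto(c_u,h_u^{\alpha_1},h_u^{\alpha_2},\dots)$ takes values in a countable product of $L^1$ spaces for a Gaussian measure, which is separable and metrizable. Choose a countable $\mathcal U_0$ whose image is dense in the image of $\mathcal U$. By a diagonal argument and the continuity assumption on $h$, each $u\in\mathcal U$ has a sequence $u_k\in\mathcal U_0$ such that $c_{u_k}\to c_u$ and $h^\alpha_{u_k}\to h_u^\alpha$ almost everywhere, for every $\alpha$.

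Take $u$ admitted in (4) with $\pi(c_u)<q$, where $\pi=\pi_u^\alpha$, and let $P_t$ be its transition function. Two standard properties of nondegenerate diffusions with locally bounded Borel drift and Lipschitz $\sigma$ are used. First, $P_t(x,\cdot)$ is absolutely continuous [19, Chap. 9], and hence so is $\pi$. Second, for $s>0$ and compact $K'$ there is a $C$ such that $P_s(x,\cdot)\le CP_{2s}(y,\cdot)$ for $x,y\in K'$. This is the parabolic Harnack inequality [12].

Take $K'\supset K$ with $\pi(K')>0$ and integrate in $y$ with respect to $\pi$. This gives
$$P_t(x,\cdot)\le C_s\,\pi\qquad\text{for }x\in K,\ t\ge s.\tag{9}$$
The same argument applies to any invariant probability measure and any compact set. So all invariant probability measures are equivalent, and $\pi$ is ergodic. By (9) and the mean ergodic theorem,
$$\sup_{x\in K}E_x^{\alpha,u}\Big|\frac1T\int_0^Tc_u(X(s))ds-\pi(c_u)\Big|\to0.\tag{10}$$

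Suppose that $f,\sigma$ are bounded. Let $\varrho(x)=1+|x|$ and $b=\|f\|+\|h\|+1$. For $x\in K$ and $T\ge1$,
$$E_x^{\alpha,u}\varrho(X(T))^{1+\theta}\le C_1\int\varrho^\theta\min(\varrho,bT)\,d\pi+E_x^{\alpha,u}\big[\varrho(X(T))^{1+\theta};\ \varrho(X(T))>bT\big].$$
The first term is $o(T)$ by dominated convergence. The second tends to zero uniformly on $K$ by the exponential martingale inequality. Thus for large $T$ the feedback $u$ satisfies (8) with strict inequality.

Fix such a $T$. For $x\in K$ and any $s>0$, the relative entropy on $[0,T]$ of the law under $u$ with respect to the law under $u_k$ is
$$\frac12E_x^{\alpha,u}\int_0^T|\sigma^{-1}(h^\alpha_{u_k}-h^\alpha_u)|^2(X(t))dt\le C\Big(s+C_sT\int|h^\alpha_{u_k}-h^\alpha_u|^2d\pi\Big).$$
It therefore tends to zero uniformly on $K$, and by Pinsker's inequality so does the total variation distance. In the same way $E_x^{\alpha,u}\int_0^T|c_{u_k}-c_u|(X(t))dt\to0$ uniformly on $K$. If $M>0$, the second moment of $\varrho(X(T))^{1+\theta}$ is bounded uniformly over feedbacks and $x\in K$. Hence $u_k$ satisfies (8) for large $k$. □

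Under (B), a trial is followed by a return to $\Gamma_1$. Let $0=\tau_0<\tau_1<\cdots$ be the iterates of $\tau$, and let $i(T)$ be the first index with $\tau_{i(T)}\ge T$.

LEMMA 1. *Under (B), for each $\alpha$ there is a $C$ such that $E_x^{\alpha,u}(\tau_{i(T)}-T)^2\le CT$ for all $x\in\Gamma_1$, $u\in\mathcal U$, and $T\ge1$.*

*Proof.* The coefficients are bounded inside $\Gamma_2$, so there is an $s>0$ with $P_x^{\alpha,u}(\tau>s)\ge1/2$ for all $x\in\Gamma_1$ and $u$. Since $\sum_{i\le i(T)}\min(\tau_i-\tau_{i-1},s)\le T+s$, it follows that $E\,i(T)\le2(T+s)/s$. Furthermore,
$$(\tau_{i(T)}-T)^2\le\sum_{i\ge1}(\tau_i-\tau_{i-1})^21_{\{\tau_{i-1}<T\}}.$$
By (B) and the strong Markov property, the right side has expectation at most $CE\,i(T)$. □

## 3. Recovery without a known stabilizing feedback

In this section (S) is assumed. Increase $r_0$ so that $\kappa r_0^{1-\theta}\ge1$ and $X(0)\in K:=\{V\le r_0\}$.

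Each block consists of a trial, which starts in $K$, and a *recovery*, which lasts until the state is again in $K$. A recovery may be empty. The trials may use any controls. It is only assumed that the length $T_k$ of the $k$th trial is fixed at its start and that
$$1\le T_k\le C_0+\ell_k,\qquad\ell_k=\log\log(k+2),\tag{11}$$
for a constant $C_0$. Let $t_k$ be the time when this trial ends, and let $\xi_k=X(t_k)$.

Define
$$\mu(z)=\kappa z^{-\theta},\qquad\psi(z)=\frac{\kappa z^{1-\theta}}{1-\theta},\qquad F=e^{\psi(V)},\qquad H=\frac{V^{1+\theta}}{\kappa(1+\theta)}.$$
Let $z_j=\psi^{-1}(j)$, let $j_0$ be the least integer with $z_{j_0}>r_0$, and let $N_j=N(z_j)$ for $j\ge j_0$.

The recovery rule passes through *stages* $j=j_0,j_0+1,\dots$. It is suspended during a trial and resumes where it stopped, so one stage may extend over many blocks. In stage $j$ the members of $\mathcal G(z_j)$ are used one after another. The feedback in use has two accounts,
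$$a=\int dF(X(s)),\qquad a'=\int\Big(dH(X(s))+\frac14ds\Big),$$
where the integrals are over the recovery intervals in which it has been used in this stage. The accounts are sums of observed increments. The feedback is *discarded* as soon as
$$a=\frac{e^j}{4N_j}\qquad\text{or}\qquad a'=\frac{2\log(16N_j)}{\mu(z_j)^2}.\tag{12}$$
Stage $j$ ends when its last feedback is discarded, or when $V(X)\ge z_j$ during a recovery.

Let $\zeta_j\le\infty$ be the time when stage $j$ ends, and let $j(t)=\min\{j:\zeta_j\ge t\}$. Several stages may end at the same time. If $\sup_j\zeta_j<\infty$, a constant control is used afterward. Let $D(t)$ be the time spent in recoveries up to $t$, and let
$$B(j)=\sum_{i=j_0}^j\frac{2N_i\log(16N_i)}{\mu(z_i)^2}.$$

The first threshold in (12) is so small that even a correct feedback may survive only with a probability of order $1/N_j$. In return, all of the feedbacks together cannot carry the state to the level $z_j$ without a large contribution from the trials. The next two lemmas make this precise.

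LEMMA 2. *On every path, whether or not (5) holds,*
$$D(t)\le4\sum_{t_k\le t}H(\xi_k)+4B(j)\qquad\text{for }t\le\zeta_j.\tag{13}$$
*If stage $j$ ends because $V(X)\ge z_j$, then*
$$\sum_{t_k\le\zeta_j}F(\xi_k)\ge e^j/2.\tag{14}$$

*Proof.* At a time $t\le\zeta_j$, the sum of all of the accounts $a'$ opened so far is at most $B(j)$. This sum equals $D(t)/4$ plus the increments of $H$ over the recoveries. Since $H\ge0$, the increment over the $k$th recovery is at least $-H(\xi_k)$. This proves (13).

The sum of all of the accounts $a$ is at most $\sum_{i\le j}e^i/4<e^j/2$. At the time $\zeta_j$ it is at least $F(X(\zeta_j))-\sum_{t_k\le\zeta_j}F(\xi_k)$. Since $F(X(\zeta_j))\ge e^j$, (14) follows. □

Fix $g_j\in\mathcal G(z_j)$ that satisfies (5) for $\alpha^0$ and $r=z_j$. Call stage $j$ *secure* if $g_j$ is not discarded in it. This includes the case in which the stage never begins.

LEMMA 3. *For each finite set $\mathcal J$ of stages,*
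$$P(\text{no stage in }\mathcal J\text{ is secure})\le\exp\Big(-\sum_{j\in\mathcal J}\frac1{16N_j}\Big).$$

*Proof.* Let $L=L^{\alpha^0,g_j}$. For smooth $\phi$,
$$L\phi(V)=\phi'(V)LV+\tfrac12\phi''(V)|\sigma^*\nabla V|^2.$$
On $\{r_0\le V\le z_j\}$, the inequalities (5), $\mu'\le0$, and $\theta V^{\theta-1}/\kappa\le1$ therefore give
$$LF\le-\tfrac12\mu(V)^2F,\quad|\sigma^*\nabla F|\le\mu(V)F,\quad LH\le-\tfrac12,\quad|\sigma^*\nabla H|\le\mu(z_j)^{-1}.\tag{15}$$
Also $F\le e^j$ on this set. With $b=\mu(z_j)^2/2$ it follows that
$$e^{-j}LF+\tfrac12e^{-2j}|\sigma^*\nabla F|^2\le0,\qquad b\big(LH+\tfrac14\big)+\tfrac12b^2|\sigma^*\nabla H|^2\le0.$$

The state lies in this set whenever $g_j$ is used in stage $j$. By Itô's formula, if $a,a'$ are the accounts of $g_j$, then $\exp(e^{-j}a)$ and $\exp(ba')$ are nonnegative supermartingales. Both equal $1$ at the start of the stage. By the maximal inequality, the probability that $g_j$ is discarded, given the past at the start of the stage, is at most
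$$e^{-1/(4N_j)}+\frac1{16N_j}\le1-\frac1{8N_j}+\frac1{16N_j}=1-\frac1{16N_j}.$$
Successive conditioning completes the proof. □

Incidentally, patching the $g_j$ on successive shells gives a feedback that satisfies the first inequality in (15) on all of $\{V\ge r_0\}$. By the usual Lyapunov criterion it has an invariant law with all moments. So the class in (4) is nonempty under (S).

PROPOSITION 3. *Assume (S), (11), and $G(\infty)=\infty$.*

(i) *Almost surely $j(t)$ is finite for all $t$, there are infinitely many blocks, and $\liminf_{t\to\infty}B(j(t))/t=0$.*

(ii) *If (G) holds, then for each $\delta>0$ there is a $\Lambda$, independent of $\alpha^0$ and of $X(0)\in K$, such that*
$$P\big(B(j(t))\le\Lambda+\sqrt t\ \text{ for all }t\big)\ge1-\delta.$$

*Proof.* Under any control, $V(X)$ has a drift and a diffusion coefficient that are bounded uniformly in $\alpha^0$. Since $\psi(z)\le C(1+z)$, (11) gives
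$$E[F(\xi_k);\,t_k<\infty]\le C(\log(k+2))^C.$$
By Markov's inequality, the event $\Omega_M$ that $F(\xi_k)\le Mk^2$ for all trials has probability at least $1-C/M$. A secure stage can end only because $V(X)\ge z_j$, and at most $t$ trials end by time $t$. So (14) shows that, on $\Omega_M$,
$$e^j\le2M\zeta_j^3\qquad\text{for every secure stage }j.\tag{16}$$
Moreover, since $N$ is nondecreasing,
$$\kappa\big(G(z_{j+1})-G(z_j)\big)=\int_{z_j}^{z_{j+1}}\frac{d\psi(s)}{N(s)}\le\frac1{N_j}\le1.\tag{17}$$

(i) By (17), $\sum_j1/N_j=\infty$. The sum still diverges when it is restricted to the $j$ with $N_j\le j^2$. By Lemma 3, almost surely infinitely many of these stages are secure.

If some $\zeta_j$ is infinite, then $j(t)$ is bounded, and (13) shows that every recovery ends. Suppose instead that all $\zeta_j$ are finite. Then (14), applied to the secure stages, shows that there are infinitely many trials, and (16) shows that $\zeta_j\to\infty$. If $N_j\le j^2$, then $B(j)\le Cj^C$. Hence, by (16), $B(j(\zeta_j))/\zeta_j\to0$ along the secure stages with $N_j\le j^2$.

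(ii) Define $\rho_i$ by $G(\rho_i)=i$, and let $\rho_i'=\exp(\rho_i^{(1-\theta)/2})$. By (G), $G(\rho_i')\ge2i$ for large $i$. Let $\mathcal J_i=\{j:\rho_{i+1}\le z_j<\rho_i'\}$. For large $i$, (17) gives
$$\sum_{j\in\mathcal J_i}\frac1{N_j}\ge\kappa(i-1)-1.$$
By Lemma 3 there are $i_0$ and $M$, independent of $\alpha^0$ and $X(0)\in K$, such that the following event has probability at least $1-\delta$: $\Omega_M$ occurs, and every $\mathcal J_i$ with $i\ge i_0$ contains a secure stage.

On this event suppose that $J=j(t)$ satisfies $z_J\ge\rho'_{i_0}$. Take the largest $i$ with $\rho_i'\le z_J$. Then $\rho_{i+1}>(\log z_J)^{2/(1-\theta)}$. A secure stage $j\in\mathcal J_i$ therefore satisfies
$$\kappa(\log z_J)^2\le j<J.$$
Since $\zeta_j<t$, (16) gives $\kappa(\log z_J)^2\le\log(2Mt^3)$. Because $N$ grows at most polynomially,
$$B(J)\le Cz_J^C\le C\exp\Big(C\sqrt{\log(2Mt^3)}\Big).$$
The remaining values of $J$ are bounded by a constant, so (ii) follows. □

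## 4. Self-optimal adaptive strategies

The plans and their charges are chosen as follows.

i) For Models I and III, the plans are those of Proposition 1, and a block is just a trial.

ii) For Model II with (B), a constant control is first used until $\Gamma_1$ is hit. A plan is a pair $(u,T)$ with $u\in\mathcal U_0$. With time measured from the start of the block, $u$ is used until $\tau_{i(T)}$, and
$$Z=\int_0^Tc_u(X(s))ds+\|c\|(\tau_{i(T)}-T).$$

iii) For Model II with (S), a plan is again a pair $(u,T)$. The trial uses $u$ and is followed by the recovery of section 3. The charge is
$$Z=\int_0^Tc_u(X(s))ds+4\|c\|H(X(T)).$$

The same selection rule is used in all cases. A *bid* is a plan together with a rational number $q\ge0$. Enumerate the bids by $e=1,2,\dots$, and write $T_e,q_e$ for their data. Let $s_e=\max(e,T_e)$, increased in case i) so that it also bounds $|Z|$.

Let $e_k$ and $Z_k$ be the bid and the charge of block $k$. The *deficit* of $e$ before this block is
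$$A_e(k)=\sum_{l<k,\ e_l=e}(Z_l-q_eT_e).$$
A bid is *eligible* if $s_e\le\ell_k$ and $A_e(k)\le\ell_k$. Let $e_k$ be the first eligible bid with the least $q_e$, and let $e_k=1$ if no bid is eligible. Then (11) holds with $C_0=s_1$.

Let $\mathcal F_{k-1}$ be the past at the start of block $k$, including any hidden states. If a block never starts, its charge is taken to be $0$. Let $\lambda$ be the optimal cost for $\alpha^0$ in the model considered.

LEMMA 4. *In each of the three cases, almost surely on the event that there are infinitely many blocks,*
$$\limsup_{k\to\infty}\frac{\sum_{l\le k}Z_l}{\sum_{l\le k}T_{e_l}}\le\lambda.\tag{18}$$
*In case iii) this does not require that $\alpha^0$ satisfy (5).*

*Proof.* In each case
$$E[Z_k^2\mid\mathcal F_{k-1}]\le C\exp(Cs_{e_k}).\tag{19}$$
This follows from the choice of $s_e$ in i), from Lemma 1 in ii), and from the boundedness of the coefficients in iii). Hence $EZ_k^2\le C(\log(k+2))^C$. By the Borel–Cantelli lemma, $|Z_k|\le k^{2/3}$ for all large $k$.

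Let $\lambda<q'<q$ with $q$ rational. There is a plan whose charge has conditional mean at most $q'T$ whenever it is used. In i) this is Proposition 1. In ii) it follows from Proposition 2 and Lemma 1 with $T$ large. In iii) it follows from Proposition 2, because $H(x)\le C(1+|x|)^{1+\theta}$.

Let $e$ be the bid formed by this plan and $q$. At each use of $e$, the increment of its deficit has conditional mean at most $-(q-q')T_e$ and bounded conditional variance. By the strong law for martingales, $\sup_kA_e(k)<\infty$ almost surely. So for all large $k$ the bid $e$ is eligible, and therefore $e_k$ is eligible and $q_{e_k}\le q$.

Consider the last use of any bid $e'$ among the first $k$ blocks. Either $e'$ was then eligible, or that block was one of finitely many exceptions. Thus
$$A_{e'}(k+1)\le\ell_k+k^{2/3}+C(\omega),$$
where $C(\omega)$ is finite and independent of $e'$ and $k$. At most $\ell_k+1$ bids have been used. Consequently
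$$\sum_{l\le k}Z_l=\sum_{e'}A_{e'}(k+1)+\sum_{l\le k}q_{e_l}T_{e_l}\le o(k)+q\sum_{l\le k}T_{e_l}.$$
Since $\sum_{l\le k}T_{e_l}\ge k$, letting $q$ decrease to $\lambda$ proves (18). □

The main result can now be given. Its parts (i) and (ii) contain Theorem 1 of [8], with $0$ in place of $6\varepsilon$.

THEOREM 1. *In each of the following cases there is a nonrandomized control, not depending on $\alpha^0$, for which the stated inequality holds almost surely for every $\alpha^0\in\mathcal A$.*

(i) *For Model I, $I^1\le\lambda_1(\alpha^0)$. For Model III with (O), $I^3\le\lambda_3(\alpha^0)$.*

(ii) *For Model II with (B), $I^2\le\lambda_2(\alpha^0)$.*

(iii) *For Model II with (S) and (G), $I^2\le\lambda_2(\alpha^0)$. It suffices that $\mathcal A$ be a countable union of sets on each of which (S) and (G) hold with the same $\theta$. The other data in (S) may depend on the set.*

(iv) *For Model II with (S) and $G(\infty)=\infty$,*
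$$\liminf_{t\to\infty}\frac1t\int_0^tc(X(s),v(s))ds\le\lambda_2(\alpha^0).$$

*Proof.* Use the control constructed above, and leave the countable union in (iii) until the end. Almost surely there are infinitely many blocks. For Model II this follows from Lemma 1 or Proposition 3.

Let $k(t)\le t+1$ be the number of blocks begun by time $t$. By (11), $\sum_{l\le k(t)}T_{e_l}\le t+o(t)$. So Lemma 4 gives
$$\sum_{l\le k(t)}Z_l\le\lambda t+o(t).\tag{20}$$

In (i), the cost of block $k$ minus $Z_k$ is $O(\ell_k)$, and it has nonpositive conditional mean by Proposition 1. The assertion follows from (20) and the strong law for martingales.

In (ii), the cost of each block is at most its charge, and the initial passage to $\Gamma_1$ has finite cost. So (20) gives the assertion.

Under (S), a recovery costs at most $\|c\|$ per unit time. By (13), the definition of the charges, and (20),
$$\int_0^tc(X(s),v(s))ds\le\lambda t+o(t)+4\|c\|B(j(t)).\tag{21}$$
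Proposition 3(i) now gives (iv). Proposition 3(ii), in which $\delta$ is arbitrary, gives the first assertion of (iii).

Finally, suppose that $\mathcal A$ is a countable union as in (iii). List its sets so that each occurs infinitely often, and make successive *attempts* according to this list. An attempt starts the control for its set afresh from the current state, with $r_0$ increased to a suitable integer. Let $\Lambda$ be given by Proposition 3(ii) for this set, this $r_0$, and $\delta=1/2$. Measure time from the start of the attempt. The attempt is abandoned if a stage $j$ begins at a time $t$ with $B(j)>\Lambda+\sqrt t$. A constant control is then used for one unit of time, and the next attempt begins.

An attempt whose set contains $\alpha^0$ is abandoned with conditional probability at most $1/2$. So almost surely some attempt is never abandoned, although its set need not contain $\alpha^0$. In that attempt $B(j(t))\le\Lambda+\sqrt t$ for all $t$, and (13) shows that every recovery ends. Lemmas 2 and 4 do not use (5), so (21) holds for this attempt. Its last term is $O(\sqrt t)$, which proves (iii). □

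## 5. The sharpness of the integral test

When the integral (6) converges, a path can escape to infinity while yielding only a finite amount of information about the parameter.

THEOREM 2. *Let $\theta\in[0,1)$, $\kappa>0$, and a nondecreasing $N:[1,\infty)\to[1,\infty)$ satisfy $G(\infty)<\infty$. Let $d\ge1$ and $\varepsilon>0$. There is an instance of Model II with $n=1$, $\mathcal A=U=[0,1]^d$, and $\|c\|=1$ that satisfies (S) with these $\theta,\kappa,N$ and has $\lambda_2(\alpha)\le\varepsilon$ for all $\alpha$, and for which the following holds. For every initial state, every control, randomized or not, and Lebesgue almost every $\alpha^0$,*
$$P^{\alpha^0}\Big(|X(t)|\to\infty\ \text{ and }\ \frac1t\int_0^tc(X(s),v(s))ds\to1\Big)>0.$$

*Proof.* Extend $\mu$ and $N$ to $[0,1]$ by their values at $1$. Let
$$\nu=N^{1/d},\qquad\Phi(z)=\int_0^z\mu(s)ds,\qquad\chi(s)=\max(-1,\min(1,2s-3)).$$
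Thus $\chi=-1$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Take $f=0$, $\sigma=1$, and
$$h(x,\alpha,v)=\operatorname{sgn}(x)\,\mu(|x|)\,\chi\big(\nu(|x|)\,|v-\alpha|_\infty\big).\tag{22}$$

Let $V(x)=|x|$ for $|x|\ge1$ and $V(x)=(3+6x^2-x^4)/8$ otherwise. This is a gauge. Divide $U$ into $\lceil\nu(r)/2\rceil^d\le N(r)$ equal cubes, and let $\mathcal G(r)$ consist of their centers, regarded as constant feedbacks. Every $\alpha$ is within $1/\nu(r)$ of a center, so (5) holds with $r_0=1$.

Under the parameter $\alpha$, the feedback $u\equiv\alpha$ has an invariant density proportional to $e^{-2\Phi(|x|)}$. This density has all moments and does not depend on $\alpha$. Hence $\lambda_2\le\varepsilon$ if $c(x,v)=\min(1,|x|/\rho)$ with $\rho$ large. The average of this cost tends to $1$ whenever $|X(t)|\to\infty$.

Let $Q$ be the law under which
$$dX=\operatorname{sgn}(X)\mu(|X|)dt+dW,$$
with $X$ independent of the randomizing variable of the control. The scale density $e^{-2\Phi(|x|)}$ is integrable, so $|X(t)|\to\infty$ $Q$-almost surely. By the formula for the Green function of a one-dimensional diffusion, the expected occupation density at $\pm y$, for $y\ge0$, is at most
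$$2\int_y^\infty e^{-2(\Phi(z)-\Phi(y))}dz\le\frac C{\mu(y)}.\tag{23}$$
Indeed, for $y\ge1$ the integrand is at most $e^{-\mu(y)(z-y)}$ on $[y,2y]$ and at most $\exp(-\kappa z^{1-\theta})$ on $[2y,\infty)$. For $y<1$ the integral is bounded.

Fix a control $v$ and let
$$\Delta^\alpha(t)=h(X(t),\alpha,v(t))-\operatorname{sgn}(X(t))\mu(|X(t)|).$$
Then $|\Delta^\alpha(t)|\le2\mu(|X(t)|)$, and $\Delta^\alpha(t)=0$ unless $|v(t)-\alpha|_\infty<2/\nu(|X(t)|)$. The set of such $\alpha$ has measure at most $4^d/N(|X(t)|)$. The law of $(X,v)$ under $Q$ does not depend on $\alpha$. So Tonelli's theorem and (23) give
$$\int_{\mathcal A}E_Q\int_0^\infty|\Delta^\alpha(t)|^2dt\,d\alpha\le4^{d+1}E_Q\int_0^\infty\frac{\mu(|X(t)|)^2}{N(|X(t)|)}dt\le C\int_0^\infty\frac{\mu(y)}{N(y)}dy<\infty.$$

Thus for almost every $\alpha$, the integral $\int_0^\infty|\Delta^\alpha|^2dt$ is finite $Q$-almost surely. For such an $\alpha$, the density
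$$\exp\Big(\int_0^t\Delta^\alpha dW-\frac12\int_0^t|\Delta^\alpha|^2ds\Big)$$
of $P^\alpha$ with respect to $Q$ on $[0,t]$ has a strictly positive limit $Q$-almost surely. This limit is the density of the absolutely continuous part of $P^\alpha$ on the infinite horizon. Hence $Q\ll P^\alpha$, and $P^\alpha(|X(t)|\to\infty)>0$. □

By Theorems 1(iv) and 2, the conclusion of Theorem 1(iv) can be achieved for all models that satisfy (S) with given $\theta,\kappa,N$ if and only if $G(\infty)=\infty$. The same equivalence holds for $I^2\le\lambda_2(\alpha^0)$ when $N$ is on the power-logarithmic scale described after (G). The following consequence involves only the stabilizability of each parameter and the continuity of the drift.

COROLLARY 1. *Consider Model II with bounded $f$ and $\sigma$.*

(i) *Let $\mathcal A\subset\mathbb R^d$ be bounded, and let $h$ be Lipschitz in $\alpha$ uniformly in $(x,v)$. Suppose that there are a gauge $V$ and constants $\kappa>0$, $r_0\ge1$, $\theta\in[0,1)$ such that each $\alpha$ has a feedback $g_\alpha$ with $L^{\alpha,g_\alpha}V\le-\kappa V^{-\theta}$ on $\{V\ge r_0\}$. If $\theta(d+1)\le1$, there is a control with $I^2\le\lambda_2(\alpha^0)$ almost surely for all $\alpha^0$. If $\theta(d+1)>1$, there is a model with these properties that has no such control.*

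(ii) *Let $h$ be continuous in $\alpha$ uniformly in $(x,v)$. Suppose that each $\alpha$ has its own gauge $V_\alpha$ and feedback $g_\alpha$ with $L^{\alpha,g_\alpha}V_\alpha\le-\kappa_\alpha<0$ outside a compact set. Then, with $\theta=0$, there is a control with $I^2\le\lambda_2(\alpha^0)$ almost surely for all $\alpha^0$.*

*Proof.* (i) Since $\nabla V$ is bounded, there is a $b>0$ such that $g_\beta$ satisfies (5) for $\alpha$, with $\kappa/2$ in place of $\kappa$, whenever $|\alpha-\beta|\le br^{-\theta}$. A net of this mesh gives (S) with $N(r)=Cr^{\theta d}$. If $\theta(d+1)\le1$, then $G$ grows like a power or a logarithm. So (G) holds and Theorem 1(iii) applies. If $\theta(d+1)>1$, apply Theorem 2 with $N(r)=r^{\theta d}$. Then $\mu\nu=\kappa$, so (22) has the Lipschitz constant $2\kappa$ in $\alpha$, and $g_\alpha\equiv\alpha$ has the required drift.

(ii) The pair $(V_\alpha,g_\alpha)$ gives (S), with $\theta=0$ and $N\equiv1$, on a neighborhood of $\alpha$. Countably many of these neighborhoods cover $\mathcal A$, so Theorem 1(iii) applies. □

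*Remark.* Theorem 1(iii) covers models that have no finite family of almost optimal feedbacks, the object on which the method of [8] rests. Take (22) with $N(r)=r^{\theta d}$ and $0<\theta\le1/(d+1)$, and fix a feedback $u$. The average over $\alpha$ of the nonnegative quantity
$$\frac1{\Phi(z)}\int_0^z\big(\mu(x)-h_u^\alpha(x)\big)dx$$
tends to zero as $z\to\infty$. By Fatou's lemma, for almost every $\alpha$ the speed density $\exp(2\int_0^zh_u^\alpha)$ is unbounded. Its logarithm is Lipschitz, so it is not integrable, and $\pi_u^\alpha$ does not exist. Thus any countable family of feedbacks stabilizes only a null set of parameters, while the control of Theorem 1 is self-optimizing for all of them.

It is not decided here whether (G) can be weakened to $G(\infty)=\infty$ in Theorem 1(iii), and no rate of convergence is claimed for the average cost.

## REFERENCES

[1] S. Adler and V. Subramanian, *Bayesian learning of optimal policies in Markov decision processes with countably infinite state space*, arXiv:2306.02574.

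[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, *The nonstochastic multiarmed bandit problem*, SIAM J. Comput., 32 (2002), pp. 48–77.

[3] E. Bayraktar, A. D. Kara, S. Pradhan, and S. Yüksel, *Reinforcement learning for discounted and ergodic control of diffusion processes*, arXiv:2603.13155.

[4] V. S. Borkar, *Self-tuning control of diffusions without the identifiability condition*, J. Optim. Theory Appl., 68 (1991), pp. 117–138.

[5] V. S. Borkar and M. K. Ghosh, *Ergodic and adaptive control of nearest-neighbor motions*, Math. Control Signals Systems, 4 (1991), pp. 81–98.

[6] D. P. de Farias and N. Megiddo, *Combining expert advice in reactive environments*, J. ACM, 53 (2006), pp. 762–799.

[7] R. Douc, G. Fort, and A. Guillin, *Subgeometric rates of convergence of f-ergodic strong Markov processes*, Stochastic Process. Appl., 119 (2009), pp. 897–923.

[8] T. E. Duncan, B. Pasik-Duncan, and L. Stettner, *Discretized maximum likelihood and almost optimal adaptive control of ergodic Markov models*, SIAM J. Control Optim., 36 (1998), pp. 422–446.

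[9] M. Fu and B. R. Barmish, *Adaptive stabilization of linear systems via switching control*, IEEE Trans. Automat. Control, 31 (1986), pp. 1097–1103.

[10] L. Guo, *On critical stability of discrete-time adaptive nonlinear control*, IEEE Trans. Automat. Control, 42 (1997), pp. 1488–1499.

[11] S.-P. Hsu, D.-M. Chuang, and A. Arapostathis, *On the existence of stationary optimal policies for partially observed MDPs under the long-run average cost criterion*, Systems Control Lett., 55 (2006), pp. 165–173.

[12] N. V. Krylov and M. V. Safonov, *A certain property of solutions of parabolic equations with measurable coefficients*, Math. USSR-Izv., 16 (1981), pp. 151–164.

[13] P. R. Kumar and A. Becker, *A new family of optimal adaptive controllers for Markov chains*, IEEE Trans. Automat. Control, 27 (1982), pp. 137–146.

[14] H. Li, *Adaptive control for general nonlinear stochastic systems*, arXiv:2610.35182.

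[15] Y. Li, J. A. Preiss, N. Li, Y. Lin, A. Wierman, and J. Shamma, *Online switching control with stability and regret guarantees*, arXiv:2301.08445.

[16] Z. Liu, *Fundamental limits of adaptive stabilization with an unknown growth exponent*, arXiv:2609.02740.

[17] B. Mårtensson, *The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization*, Systems Control Lett., 6 (1985), pp. 87–91.

[18] C. Oesterheld, A. Demski, and V. Conitzer, *A theory of bounded inductive rationality*, in Proc. Theoretical Aspects of Rationality and Knowledge (TARK), 2023.

[19] D. W. Stroock and S. R. S. Varadhan, *Multidimensional Diffusion Processes*, Springer-Verlag, New York, 1979.

[20] *The statistical value of Lyapunov stability in reinforcement learning*, preprint, arXiv:2612.20418.
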